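# The Exact Price of Risk Control in Online Learning Settings

Claude

*Autonomous unpublished manuscript*

## Abstract

Online calibration schemes guarantee a long-run risk on every data stream. Users also care about how the errors are arranged: they want no long streaks, no bad season, and few failures at the center of an image. We determine what any such requirement costs. The cost is the worst-case increase in a proper score of the prediction sets, which for intervals is the pinball loss. For every requirement on the loss sequence, the minimax cost of a deterministic calibrator equals the cost of steering the losses of an ideal model into that requirement. The identity is exact at every finite horizon, and it extends to all Borel long-run requirements. Consequently, any almost sure property of an ideal model's errors can be guaranteed on all data at cost $O(\sqrt{n\log n})$ after $n$ steps. A requirement on miscoverage events has zero long-run price if and only if it has full Hausdorff dimension. We solve the formula for the miscoverage counter, for center failure and, up to logarithmic factors, for coverage over all seasonal periods at once.

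## 1 Introduction

A system that reports uncertainty in real time can have the correct average error and still be unusable. Ten consecutive misses in a depth sensor do more harm than ten scattered ones, and a demand forecast should not fail every Monday. Feldman et al. (2022) made such concerns part of online calibration. Their method, *rolling risk control* (`Rolling RC`), applies the update of adaptive conformal inference (`ACI`; Gibbs and Candès, 2021) to general losses and to several losses at once. One of their losses, the miscoverage counter, depends on the history of the errors.

Validity alone is easy to obtain. By switching between the full label space and the empty set, one can produce any error sequence. The question is therefore how much a guarantee damages the prediction sets, and which calibration rule damages them least.

Formally, let $l_1,l_2,\dots$ be the losses of the reported sets. A *requirement* is an arbitrary set $S$ of loss sequences. A calibrator *enforces* $S$ if its loss sequence lies in $S$ on every data stream. The *price* of $S$ is the smallest worst-case amount by which such a calibrator worsens the score of the base model.

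We determine the price of every requirement. Imagine an ideal model, whose conditional risk always equals the target $r$. Imagine also a controller who may move that conditional risk to any level $q$ by paying $|q-r|$. The price of $S$ on adversarial data is exactly what this controller must pay to satisfy $S$ (Theorems 1 and 3). The optimal calibrator, which we call `Hedged RC`, uses only the past losses.

This identity gives a complete criterion for when a requirement on miscoverage is asymptotically free (Theorems 2 and 4). It gives a linear program for exact control of several temporal risks (Proposition 1). It also shows that coverage can be controlled on all arithmetic progressions of times to within $T^{1/4}$ errors, up to logarithms, at sublinear cost (Theorem 6).

### 1.1 The Cost of Controlling Miscoverage Streaks

The miscoverage counter $\mathtt{MC}_t$ is the number of consecutive misses ending at time $t$. An ideal model with 90% coverage has average counter $1/9$, and Feldman et al. run `Rolling RC` to reach this level.

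For every step size and every fixed stretching function, that procedure loses $1/90$ per step on some stream, in the units defined below. The true price of the level $1/9$ is zero. Even the much stricter level $1/11$ costs only $1/110$ per step. Section 4.1 gives the whole curve.

## 2 Background

Several methods combine coverage with pinball regret or give coverage on windows and groups (Bastani et al., 2022; Bhatnagar et al., 2023; Ramalingam et al., 2025; Bharti et al., 2026). Srinivas (2025) and Yeh et al. (2026) study set size and decision cost under a long-run constraint.

The closest works ask what one particular coverage constraint costs on i.i.d. data. Gui, Barber and Ma (2026) require coverage error $O(T^{-\beta})$ and show that the optimal disagreement with an oracle has order $T^{\max\{1/2,\beta\}}$. Liu (2026) finds the order of the excess set size under a running quota of misses. We treat all requirements, obtain exact values, and bound the cost on every stream. Corollary 1 shows that our price also governs the i.i.d. criterion of Gui et al. The entropy lower bound in Theorem 2 follows the pattern of Liu's argument for quotas.

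Our tools come from several sources.

- Reading an optimal strategy off the differences of a value function goes back to Cover (1965); see also Foster, Rakhlin and Sridharan (2015).
- Tests that the true model passes can be passed on arbitrary data (Sandroni, 2003; Vovk and Shafer, 2005; see Perdomo and Recht, 2025). The zero-cost case of Theorem 3 is a deterministic analogue for prediction sets, with a bound on the score. Our results also price the requirements that the true model fails.
- Online tampering with random bits was studied by Lichtenstein, Linial and Saks (1989) and Etesami, Mahloujifar and Mahmoody (2020). The square-root bound in Theorem 2 corresponds to their bounds and to the inequality of Marton (1986).
- Dimension has been related to betting by Lutz (2003), and to distance from random sequences by Greenberg et al. (2018).

## 3 Proposed Method

### 3.1 General formulation

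There are $d$ outputs, such as pixels, and a target $r\in(0,1)$. Write $\mathbf r=(r,\dots,r)$. At time $t$, an arbitrary online model supplies nested sets for each output, indexed by $\theta\in[-1,1]$. The value $\theta=0$ gives the model's own set. The values $-1$ and $1$ give the empty set and the full label space; these are the safeguards of `Rolling RC`, rescaled.

Losses take values in a finite set $\Lambda$ with $\{0,1\}\subseteq\Lambda\subseteq[0,1]$, and we put $\mathcal Z=\Lambda^d$. The label determines, for each output $j$, a nonincreasing *loss curve*
$$L_t^j:[-1,1]\to\Lambda,\qquad L_t^j(-1)=1,\quad L_t^j(1)=0 .$$
A *stream* is any sequence of such curves. A *calibrator* chooses $\theta_t\in[-1,1]^d$ before seeing the current curves and incurs the loss vector $l_t=(L_t^j(\theta_t^j))_j$. Calibrators are deterministic unless stated otherwise. They may use features and past labels; our lower bounds use constant features.

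This setting includes the image miscoverage loss and the false negative proportion. We call $d=1$, $\Lambda=\{0,1\}$ the *coverage case*.

We measure the damage done by calibration with the *excess score*
$$R_n=\sum_{t=1}^n\sum_{j=1}^d\int_0^{\theta_t^j}\big(r-L_t^j(u)\big)\,du .$$
If $L(u)=\mathbb 1\{s>u\}$ on $(-1,1)$ for a conformity score $s$, the integral equals $r\theta+(s-\theta)_+-s_+$. This is the pinball loss at $\theta$ minus the pinball loss at $0$. For intervals widened by $\theta$ on each side, $2R_n/r$ is thus the increase in the interval score, which adds length to a penalty for misses (Gneiting and Raftery, 2007). The two safeguards are charged as the extreme members of the family. Since the base model is arbitrary, a bound on $R_n$ can be added to any regret bound for that model.

For $S\subseteq\mathcal Z^T$ and $S\subseteq\mathcal Z^{\mathbb N}$ respectively, define
$$\mathrm{Price}_T(S)=\inf\ \sup_{\text{streams}}R_T,\qquad \mathrm{Price}_\infty(S)=\inf\ \sup_{\text{streams}}\ \limsup_{n\to\infty}\frac{R_n}{n}.$$
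The infima run over calibrators that enforce $S$, and are $\infty$ if there are none.

A *steering rule* $q$ assigns a vector $q(w)\in[0,1]^d$ to each finite loss history $w$. Write $q_t=q(l_1,\dots,l_{t-1})$ and
$$\mathrm{cost}_n=\sum_{t=1}^n\|q_t-\mathbf r\|_1 .$$
Let $\mathcal P(q)$ be the set of laws of loss sequences with $\mathbb E[l_t\mid l_1,\dots,l_{t-1}]=q_t$. The laws of ideal models form $\mathcal P(\mathbf r)$. In the coverage case $\mathcal P(q)$ contains one law, and $\mathcal P(r)$ contains only the i.i.d. Bernoulli$(r)$ law, which we denote by $B$.

**Algorithm 1: `Hedged RC`**

**Input:** a steering rule $q$, and potentials $F_t:\mathcal Z\to\mathbb R\cup\{\infty\}$ that may depend on the past.

**Process:** for $t=1,2,\dots$

1. Set $\theta_t^j=1$ where $q_t^j=0$, and $\theta_t^j=-1$ where $q_t^j=1$.
2. Restrict $F_t$ to loss vectors that agree with $q_t$ on those coordinates. Among its affine majorants, take one that is smallest at $q_t$. Set the other coordinates of $\theta_t$ to its slopes, clipped to $[-1,1]$.
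3. Report the sets indexed by $\theta_t$, observe $l_t$, and update the base model.

For $S\subseteq\mathcal Z^T$, let $V=0$ on $S$ and $V=\infty$ on the other histories of length $T$. For shorter histories let
$$V(w)=\min_{p\in[0,1]^d}\Big\{\|p-\mathbf r\|_1+\max_{\mu\text{ with mean }p}\mathbb E_{l\sim\mu}V(wl)\Big\},\tag{1}$$
where $\mu$ ranges over distributions on $\mathcal Z$. All proofs are in Appendix A.

**Theorem 1.** *For every $S\subseteq\mathcal Z^T$,*
$$\mathrm{Price}_T(S)=V(\varnothing)=\min_q\ \max_{P\in\mathcal P(q)}\mathbb E_P[\mathrm{cost}_T],$$
*where $q$ ranges over the rules with $P(S)=1$ for all $P\in\mathcal P(q)$. If the price is finite, the minimizers in (1) can be taken in $\{0,r,1\}^d$. With these minimizers as $q$ and with $F_t(l)=V(l_1,\dots,l_{t-1},l)$, `Hedged RC` attains the price.*

In the coverage case, the price is the least expected number of bits that must be changed, online, to move a Bernoulli$(r)$ sequence into $S$. The recursion and the optimal calibrator become
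$$V(w)=\min\{(1-r)V(w0)+rV(w1),\ \ r+V(w0),\ \ 1-r+V(w1)\},$$
$$\theta_t=\mathrm{clip}\big(V(w1)-V(w0)\big).$$
So each requirement determines its own optimal stretching function. If $S$ is checked by an automaton with $N$ states, that function is computed in $O(NT)$ operations.

The same number measures the loss of conditional coverage. Let $p_t$ be the probability of a miss given the past data and the procedure's random seeds. Following Gui et al., put $\Delta_T=\sum_{t\le T}\mathbb E|p_t-r|$.

**Corollary 1.** *In the coverage case, let $S\subseteq\{0,1\}^T$ be nonempty. Every procedure that enforces $S$ has $\Delta_T\ge\mathrm{Price}_T(S)$ under every data distribution. A single randomized procedure enforces $S$ and has $\Delta_T\le\mathrm{Price}_T(S)+O(\sqrt T)$ for all i.i.d. continuous scores.*

### 3.2 Stretching Functions from the Ideal Model

One can bound the price without solving (1). It is enough to know how often an ideal model meets the requirement unaided. Let
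$$K=-\log\min_{P\in\mathcal P(\mathbf r)}P(S).$$
In the coverage case, the *reference stream* has i.i.d. scores with $\mathbb P(s>u)=r-ru$ for $u\in[0,1]$ and $\mathbb P(s>u)=r-(1-r)u$ for $u\in[-1,0]$. On this stream the base model is ideal.

**Theorem 2.** *For every $S\subseteq\mathcal Z^T$, we have $\mathrm{Price}_T(S)\le 2d\sqrt{TK}$. In the coverage case, every calibrator that enforces $S$, randomized or not, has $\mathbb E R_T\ge r(1-r)K/2$ on the reference stream.*

Thus a sequence of coverage requirements has price $o(T)$ exactly when the ideal model meets it with probability $e^{-o(T)}$. For $0<K\le T/4$, the calibrator behind the upper bound is
$$\theta_t=\mathrm{clip}\Big(\sqrt{T/K}\ \frac{B(S\mid w0)-B(S\mid w1)}{B(S\mid w)}\Big).$$

### 3.3 Long-Run Requirements

The guarantee of `Rolling RC` concerns a limit, so it cannot be checked at any finite time. The next theorem covers every Borel requirement of this kind.

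**Theorem 3.** *Let $S\subseteq\mathcal Z^{\mathbb N}$ be Borel.*

*(i) Suppose that $P(S)\ge\delta>0$ for all $P\in\mathcal P(q)$. Then a calibrator enforces $S$ and satisfies, on every stream and for every $n$,*
$$R_n\le\mathrm{cost}_n+c_\delta\,d\sqrt{n\log(en)},$$
*where $c_\delta$ depends only on $\delta$.*

*(ii) Let $c\in\mathbb R$. Some calibrator enforces $S$ with $\limsup R_n/n\le c$ on every stream if and only if some steering rule satisfies*
$$\inf_{P\in\mathcal P(q)}P\big(S\cap\{\limsup \mathrm{cost}_n/n\le c\}\big)>0 .$$
*In that case $q$ can be taken with values in $\{0,r,1\}^d$.*

Take $q\equiv\mathbf r$ in (i). Then any property that ideal models have almost surely can be guaranteed on all data at vanishing average cost. For example, one calibrator gives the ideal coverage, the ideal counter, the ideal mean streak length, the ideal frequency of every finite error pattern, and the law of the iterated logarithm.

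Many requirements of probability zero are free as well. To identify them, define the distance between distinct binary sequences as $B[w]$, where $w$ is their longest common prefix and $[w]$ is the set of its extensions. Let $\dim S\in[0,1]$ be the Hausdorff dimension in this metric. Put $b_-=-\log\max(r,1-r)$ and $b_+=-\log\min(r,1-r)$.

**Theorem 4.** *In the coverage case, every nonempty Borel $S$ satisfies*
$$\tfrac12\,r(1-r)\,b_-\,(1-\dim S)\ \le\ \mathrm{Price}_\infty(S)\ \le\ \sqrt{\tfrac12\,b_+\,(1-\dim S)} .$$
*In particular, the price is zero if and only if $\dim S=1$. Moreover, if a randomized calibrator enforces $S$ and has $\limsup R_n/n\le c$ almost surely on the reference stream, then $c$ obeys the same lower bound.*

### 3.4 Controlling Multiple Risks

Several requirements are imposed together by intersecting them. Feldman et al. obtain exact control of several risks by assuming that the risks do not demand opposite safeguards at the same time. For temporal risks with finite memory, no such assumption is needed.

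**Proposition 1.** *In the coverage case, let $f_1,\dots,f_k:\{0,1\}^{m+1}\to\mathbb R$. Let $S$ require that the average of $f_i(l_{t-m},\dots,l_t)$ converge to $\rho_i$ for every $i$. Then*
$$\mathrm{Price}_\infty(S)=\min_\pi\sum_{w\in\{0,1\}^m}\big|\pi(w1)-r\big(\pi(w0)+\pi(w1)\big)\big| .$$
*The minimum is over probability vectors $\pi$ on $\{0,1\}^{m+1}$ such that $\pi(w0)+\pi(w1)=\pi(0w)+\pi(1w)$ for all $w$ and $\mathbb E_\pi f_i=\rho_i$ for all $i$. If there is no such $\pi$, then $S$ is empty.*

## 4 Case Studies

We now compute prices for three criteria drawn from the experiments of Feldman et al.

### 4.1 Single Response: Controlling the Miscoverage Counter

Consider the coverage case, with $\mathtt{MC}_0=0$ and $\mathtt{MC}_t=l_t(\mathtt{MC}_{t-1}+1)$. For $k\ge0$ put
$$Z_k=\sum_{j=0}^k r^j,\qquad \rho_k=\frac1{Z_k}\sum_{j=0}^k j\,r^j,\qquad c_k=\frac{r^{k+1}}{Z_k}.$$
The levels $\rho_k$ increase from $0$ to the ideal level $r/(1-r)$.

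**Theorem 5.** *Let $S_\rho$ require that the average of $\mathtt{MC}_t$ converge to $\rho$. On $0\le\rho<r/(1-r)$, the function $\mathrm{Price}_\infty(S_\rho)$ is the linear interpolation of the points $(\rho_k,c_k)$. At $\rho=r/(1-r)$ it is zero.*

The optimal steering rule leaves short streaks alone and ends the long ones. `Rolling RC` responds only to the accumulated counter, and this has a linear cost.

**Proposition 2.** *Let $r\le1/3$, $\rho=r/(1-r)$ and $\gamma>0$. Let $\varphi:\mathbb R\to[-1,1]$ be nondecreasing, vanish at $0$, and take the value $-1$. Run*
$$\theta_t=\varphi(z_t),\qquad z_{t+1}=z_t+\gamma(\mathtt{MC}_t-\rho),\qquad z_1=0 .$$
*Then $\liminf R_n/n\ge r^2/(1-r)$ on some stream.*

This includes the identity and exponential stretching functions of Feldman et al. It does not include their score-dependent ones.

### 4.2 Single Response: Coverage over All Seasons

Feldman et al. evaluate coverage on each day of the week. We require it for every period, phase and window. In the coverage case, let $S^D\subseteq\{0,1\}^T$ require
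$$\Big|\sum_{t\in A}(l_t-r)\Big|\le D\quad\text{for every arithmetic progression }A\subseteq\{1,\dots,T\}.$$
The group-conditional guarantees cited in Section 2 give $D$ of order at least $\sqrt T$ for this family. By Roth (1964), $S^D$ is empty once $D$ is below a constant multiple of $T^{1/4}$. The next theorem covers the range between these scales, up to logarithms.

**Theorem 6.** *There are constants $c,C>0$, depending only on $r$, such that whenever $T\ge2$ and $CT^{1/4}\log^{5/4}T\le D\le c\sqrt T$,*
$$\frac{c\,T^{3/2}}{D^2\log T}\ \le\ \mathrm{Price}_T(S^D)\ \le\ \frac{C\,T^{3/2}\log^{5/2}T}{D^2}.$$
*A deterministic polynomial-time calibrator attains the upper bound.*

### 4.3 High Dimensional Response: Center Failure

Let $\Lambda=\{0,1\}$, and call a round a *failure* if at least $k$ of the $d$ outputs are missed.

**Proposition 3.** *Let $k$ be an integer with $rd\le k\le d$, and let $\rho\ge0$. If $S$ requires the upper long-run frequency of failures to be at most $\rho$, then*
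$$\mathrm{Price}_\infty(S)=(d-k+1)\,(r-\rho k/d)_+ .$$

The depth experiment of Feldman et al. has $d=2500$ central pixels, $k=1000$, $r=0.2$ and $\rho=0.1$. The worst-case price is then about $0.096$ per central pixel and frame, even when each pixel has its own parameter.

## 5 Conclusion

Enforcing a requirement on arbitrary data costs exactly as much as enforcing it on an ideal model with the least favorable dependence. Designing a calibration rule therefore reduces to a stochastic control problem, whose value function supplies the stretching function.

The results have limits. The exact values concern deterministic calibrators; for randomized ones we give only the bounds of Theorems 2 and 4. The losses must be monotone and finitely valued, and every controlled risk must be a function of the loss sequence. Theorem 3 gives no efficient algorithm for a general Borel set. We have not evaluated the method empirically.

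## Appendix A: Theoretical Results

Call $l\in\mathcal Z$ *compatible* with $\theta$ if $l^j=0$ wherever $\theta^j=1$ and $l^j=1$ wherever $\theta^j=-1$. Realized losses are always compatible. Every compatible $l$ is produced by the *flat* curves, which equal $l^j$ on $(-1,1)$. By monotonicity,
$$R_t-R_{t-1}\le\langle\theta_t,\mathbf r-l_t\rangle,\qquad\text{with equality for flat curves.}\tag{2}$$

Define $p(\theta)\in\{0,r,1\}^d$ to be $0$ where $\theta^j=1$, to be $1$ where $\theta^j=-1$, and to be $r$ elsewhere. Every distribution with mean $p(\theta)$ is supported on compatible vectors, and
$$\langle\theta,\mathbf r-p(\theta)\rangle=\|p(\theta)-\mathbf r\|_1 .\tag{3}$$

We often use the fact that a martingale whose increments have bounded second moments is $o(n)$ almost surely.

### A.1 Proof of Theorem 1

**Lemma 1.** *Let $p\in[0,1]^d$ and $F:\mathcal Z\to\mathbb R\cup\{\infty\}$. Suppose that $\hat F(p)=\max\{\mathbb E_\mu F:\mu\text{ has mean }p\}$ is finite. Then the vector $\theta$ that Algorithm 1 computes from $p$ and $F$ satisfies*
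$$\langle\theta,p-l\rangle+F(l)\le\hat F(p)\quad\text{for all compatible }l.$$

*Proof.* Let $J=\{j:0<p^j<1\}$ and $\Phi=\{l:l^j=p^j\text{ for }j\notin J\}$. Distributions with mean $p$ are supported on $\Phi$. Since $p$ lies in the relative interior of the convex hull of $\Phi$, each point of $\Phi$ has positive mass under one of them. Hence $F$ is finite on $\Phi$. By linear programming duality, the slopes $x$ in step 2 satisfy
$$F(l)\le\hat F(p)+\sum_{j\in J}x^j(l^j-p^j)\quad\text{on }\Phi .$$
A compatible $l$ lies in $\Phi$. If $x^j>1$ then $l^j=0$, and if $x^j<-1$ then $l^j=1$. So $(x^j-\theta^j)(l^j-p^j)\le0$ for every $j\in J$, and we may replace $x$ by $\theta$. ∎

We now prove the theorem. Fix $w$ and let $F(l)=V(wl)$. For any $\theta$, averaging over distributions with mean $p(\theta)$ and using (3) gives
$$\|p(\theta)-\mathbf r\|_1+\hat F(p(\theta))\le\max_{l\text{ compatible}}\{\langle\theta,\mathbf r-l\rangle+F(l)\}.\tag{4}$$
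For any $p$ with $\hat F(p)<\infty$, the $\theta$ of Lemma 1 makes the right side of (4) at most $\|p-\mathbf r\|_1+\hat F(p)$. Hence the minimum in (1) is attained in $\{0,r,1\}^d$, and
$$V(w)=\min_\theta\max_{l\text{ compatible}}\{\langle\theta,\mathbf r-l\rangle+V(wl)\}.$$

If $V(\varnothing)<\infty$, then by (2) the quantity $R_t+V(l_1,\dots,l_t)$ never increases under `Hedged RC`. The final value of $V$ is therefore finite, so the losses lie in $S$, and $R_T\le V(\varnothing)$.

Against any calibrator, present at each step the flat curves of a maximizing $l$. Then $R_t+V(l_1,\dots,l_t)$ never decreases. So either $S$ is violated or $R_T\ge V(\varnothing)$.

Finally, (1) is the backward induction for $\min_q\max_{P\in\mathcal P(q)}\mathbb E_P[\mathrm{cost}_T+V(l_1,\dots,l_T)]$. This gives the second equality. ∎

### A.2 Proof of Corollary 1

The rule $q_t=\mathbb E[p_t\mid l_1,\dots,l_{t-1}]$ generates the law of the procedure's losses, which is supported on $S$. Theorem 1 and Jensen's inequality give $\mathrm{Price}_T(S)\le\mathbb E\,\mathrm{cost}_T\le\Delta_T$.

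For the upper bound we use randomized conformal ranks, as in Liu (2026). Let $J_t$ be an independent unbiased rounding of $t(1-r)$ to an adjacent integer. The conformal set thresholds at the $J_t$-th smallest past score; it is empty if $J_t=0$ and full if $J_t=t$. Sequential ranks are independent and uniform, so its errors are i.i.d. Bernoulli$(r)$. Given $J_t$, its conditional miss probability is Beta$(t-J_t,J_t)$, or constant in the two extreme cases. The expected distance of this probability from $r$ is at most $1/t+1/(2\sqrt t)$.

Follow an optimal rule with values in $\{0,r,1\}$, reporting the full set, the conformal set and the empty set respectively. When $q_t=r$, both outcomes keep $V$ finite, so $S$ is enforced on all data. On i.i.d. data the losses have the law in $\mathcal P(q)$. The rounds with $q_t\ne r$ contribute $\mathrm{Price}_T(S)$ to $\Delta_T$, and the others contribute $O(\sqrt T)$. ∎

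### A.3 Proof of Theorem 2

A *certificate* for $q$ is a function $h\ge0$ on histories such that $h(\varnothing)>0$ and $h(w)\le\mathbb E_\mu h(wl)$ for every $\mu$ with mean $q(w)$.

**Lemma 2.** *Let $h$ be a certificate for $q$, and let $\lambda_t\ge2$ be chosen from the past. Run `Hedged RC` with $F_t(l)=-d\lambda_t\,h(wl)/h(w)$, where $w$ is the current history. Put $g_t=\langle\theta_t,q_t-l_t\rangle/d\in[-1,1]$ and $W_t=\prod_{s\le t}(1+g_s/\lambda_s)$. On every stream,*
$$h(l_1,\dots,l_t)\ge h(\varnothing)W_t>0,\qquad R_n\le\mathrm{cost}_n+d\sum_{t\le n}g_t .$$
*If $\lambda_t\equiv\lambda$ and $h\le e^Kh(\varnothing)$, then $\sum_{t\le T}g_t\le\lambda K+T/\lambda$.*

*Proof.* We have $\hat F_t(q_t)\le-d\lambda_t$, so Lemma 1 gives $h(wl_t)\ge h(w)(1+g_t/\lambda_t)$. The bound on $R_n$ follows from (2). For the last claim, combine $\log W_T\le K$ with $\log(1+u)\ge u-u^2$ for $|u|\le1/2$. ∎

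For the upper bound assume $K<\infty$. Let $h(w)$ be the least probability of $S$ among ideal continuations of $w$. This is a certificate for $\mathbf r$, with $h(\varnothing)=e^{-K}$ and $h=\mathbb 1_S$ at time $T$. Lemma 2 therefore enforces $S$ with $R_T\le d(\lambda K+T/\lambda)$ for any $\lambda\ge2$. If $0<K\le T/4$, take $\lambda=\sqrt{T/K}$. If $K=0$, let $\lambda\to\infty$. If $K>T/4$, use $R_T\le dT$.

For the lower bound, recall that the Bernoulli relative entropy satisfies
$$2(q-r)^2\le\mathrm{kl}(q\|r)\le\frac{(q-r)^2}{r(1-r)}.\tag{5}$$
On the reference stream, condition on the past data and the seeds, and let $p_t$ be the conditional miss probability. The conditional mean of $R_t-R_{t-1}$ is
$$\tfrac12\,\theta_t(r-p_t)\ge\tfrac12(p_t-r)^2.\tag{6}$$
Let $Q$ be the law of the losses, with conditional probabilities $q_t$. Since $Q(S)=1$, we have $K\le\mathrm{KL}(Q\|B)$. The chain rule, (5), Jensen's inequality and (6) give
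$$r(1-r)K\le\mathbb E\sum_t(q_t-r)^2\le\mathbb E\sum_t(p_t-r)^2\le2\,\mathbb ER_T .\qquad∎$$

### A.4 Proof of Theorem 3

We first replace $S$ by a closed subset, uniformly over all laws in $\mathcal P(q)$. The use of capacities for this purpose follows Vovk (2009).

Let $\mathcal P_w$ be the set of laws concentrated on $[w]$ whose conditional means after $w$ are given by $q$. It is defined by linear equations in cylinder probabilities, so it is weakly compact. Put
$$u(A\mid w)=\sup_{P\in\mathcal P_w}P(A),\qquad u^*(A\mid w)=\inf\{u(G\mid w):G\supseteq A\text{ open}\},$$
and omit $w$ when it is empty. Pasting laws together shows that $u(A\mid w)\ge\mathbb E_\mu u(A\mid wl)$ whenever $\mu$ has mean $q(w)$. The same inequality follows for $u^*$. Both set functions are monotone and countably subadditive.

**Lemma 3.** *$u^*(A)=u(A)$ for every Borel set $A$.*

*Proof.* We first show that $A_n\uparrow A$ implies $u^*(A_n)\uparrow u^*(A)$. Let $v(w)=\lim_nu^*(A_n\mid w)$. This is a nonnegative supermartingale under every law in $\mathcal P(q)$. Fix $\varepsilon\in(0,1)$, and let $G$ be the open set of sequences having a prefix with $v>1-\varepsilon$. Ville's inequality gives $u(G)\le v(\varnothing)/(1-\varepsilon)$.

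Fix $n$, and put $E=A_n\setminus G$ and $\beta=\sup_wu^*(E\mid w)$. For each $w$, either $v(w)\le1-\varepsilon$ or $[w]\subseteq G$. Hence $\beta\le1-\varepsilon$.

Let $\eta>0$. Cover $E\cap[w]$ by an open subset of $[w]$ whose value under $u(\cdot\mid w)$ is below $\beta+\eta$. Write this subset as a disjoint union of cylinders $[w_i]$, and cover each $E\cap[w_i]$ in the same way. Conditioning on the $[w_i]$ shows that the union of the new covers has probability at most $(\beta+\eta)^2$ under every law in $\mathcal P_w$. Thus $\beta\le\beta^2$, and so $\beta=0$.

Subadditivity now gives $u^*(A)\le u(G)\le v(\varnothing)/(1-\varepsilon)$. Letting $\varepsilon\to0$ proves the claim.

So $u^*$ is monotone, outer regular and continuous along increasing unions. For such a set function, Choquet's theorem (Kechris, 1995, Theorem 30.13) states that the value on a Borel set is the supremum of the values on its compact subsets. Since $u\le u^*$, it remains to prove $u^*(C)\le u(C)$ for compact $C$.

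Let $C_n\downarrow C$ be the union of the cylinders of length $n$ that meet $C$. These sets are clopen. Choose $P_n\in\mathcal P(q)$ with $P_n(C_n)\ge u^*(C)-1/n$. A weak limit point $P$ lies in $\mathcal P(q)$ and has $P(C_m)\ge u^*(C)$ for every $m$. Hence $P(C)\ge u^*(C)$. ∎

**Part (i).** By Lemma 3 there is an open set $G$ containing the complement of $S$ with $u(G)\le1-\delta/2$. The function $h(w)=1-u(G\mid w)$ is a certificate with $h(\varnothing)\ge\delta/2$ and $h\le1$. A sequence in $G$ has a prefix on which $h=0$. Lemma 2 therefore enforces $S$, and $W_t\le2/\delta$.

We choose
$$\lambda_t=a_t+\frac1{W_{t-1}},\qquad a_t=2+\sqrt{t/\log(et)} .$$
The sequence $a_t$ is nondecreasing. The second term keeps $W_t$ from becoming too small. Indeed, with $y_t=g_t/\lambda_t\in[-\frac12,\frac12]$,
$$\frac1{W_t}-\frac1{W_{t-1}}=\frac{-y_t}{(1+y_t)W_{t-1}}\le\frac{2}{\lambda_tW_{t-1}}\le2,$$
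so $W_t\ge1/(1+2t)$.

Write $g_t=a_ty_t+y_t/W_{t-1}$. Apply $y\le\log(1+y)+y^2$ to the first term and $y\le y/(1+y)+2y^2$ to the second. Since $\lambda_ty_t^2\le1/a_t$, we obtain
$$g_t\le a_t\log\frac{W_t}{W_{t-1}}+\frac1{W_{t-1}}-\frac1{W_t}+\frac2{a_t}.$$
Summation by parts and the two bounds on $W_t$ give
$$\sum_{t\le n}g_t\le a_n\Big(\log\frac2\delta+\log(1+2n)\Big)+1+2\sum_{t\le n}\frac1{a_t}\le c_\delta\sqrt{n\log(en)} .$$
Lemma 2 completes the proof of (i).

**Part (ii).** For sufficiency, apply (i) to the Borel set $S\cap\{\limsup\mathrm{cost}_n/n\le c\}$.

For necessity, feed flat curves to the calibrator. Its choice $\theta_t$ is then a function of the loss history. Set $q_t=p(\theta_t)$, and set $q=\mathbf r$ on histories that cannot occur. Under any $P\in\mathcal P(q)$, almost every path is compatible at all times. It is therefore the calibrator's loss sequence on an actual stream, so it lies in $S$ and has $\limsup R_n/n\le c$. By (2) and (3),
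$$R_n=\mathrm{cost}_n+\sum_{t\le n}\langle\theta_t,q_t-l_t\rangle .$$
The last sum is a martingale with bounded increments. Hence the event in (ii) has probability one. ∎

### A.5 Proof of Theorem 4

For a law $Q$ with conditional probabilities $q_t$, let $\ell_n=\log(Q[l_1\cdots l_n]/B[l_1\cdots l_n])$. Its increments have bounded conditional second moments, because $x\log^2x$ is bounded on $[0,1]$. Thus
$$\ell_n=\sum_{t\le n}\mathrm{kl}(q_t\|r)+o(n)\quad Q\text{-almost surely.}\tag{7}$$

**Upper bound.** We use Frostman's lemma for Borel subsets of compact metric spaces (Howroyd, 1995; Mattila, 1995, Chapter 8). It states that if $0<s<\dim S$, then there are a law $Q$ with $Q(S)=1$ and a constant $C$ such that $Q(E)\le C\,\mathrm{diam}(E)^s$ for all Borel $E$. For $s=0$, a point mass in $S$ has this property.

Since $\mathrm{diam}[w]=B[w]\ge e^{-b_+|w|}$, we get $\ell_n\le\log C+(1-s)b_+n$. By (7), (5) and Cauchy–Schwarz,
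$$\limsup\mathrm{cost}_n/n\le\sqrt{(1-s)b_+/2}\quad\text{almost surely.}$$
Apply Theorem 3(ii) and let $s$ tend to $\dim S$.

**Lower bound.** Let $Q$ be the law of the calibrator's losses on the reference stream. By (6), almost surely $\limsup n^{-1}\sum_{t\le n}(p_t-r)^2\le2c$.

The sums $\sum(q_t-r)(l_t-q_t)$ and $\sum(q_t-r)(l_t-p_t)$ are martingales with bounded increments, in the loss filtration and the full filtration respectively. Subtracting them gives $\sum_{t\le n}(q_t-r)(p_t-q_t)=o(n)$. Therefore
$$\sum_{t\le n}(q_t-r)^2\le\sum_{t\le n}(p_t-r)^2+o(n).$$
By (5) and (7), $\limsup\ell_n/n\le c':=2c/(r(1-r))$.

Take $0<s<1-c'/b_-$; if there is no such $s$, the bound is trivial. Since $B[l_1\cdots l_n]\le e^{-b_-n}$, almost surely $Q[l_1\cdots l_n]\le B[l_1\cdots l_n]^s$ for all large $n$. On some $A\subseteq S$ with $Q(A)>0$, this holds for all $n$ beyond a fixed $n_0$.

A sufficiently small set that meets $A$ is either a $Q$-null singleton or lies in a cylinder of the same diameter and of length above $n_0$. So every sufficiently fine cover $(E_i)$ of $A$ has $\sum_i\mathrm{diam}(E_i)^s\ge Q(A)$. Hence $\dim S\ge s$, and $1-\dim S\le c'/b_-$. ∎

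### A.6 Proof of Proposition 1

For any sequence in $S$, every limit point of its empirical pattern frequencies is a feasible $\pi$. This proves the last claim.

Suppose that the rate $c$ is attainable, and take $q$ from Theorem 3(ii). Almost surely, for every $w\in\{0,1\}^m$, the sum of $l_t-q_t$ over the times $t\le n$ preceded by $w$ is $o(n)$. Choose such a path in the event of Theorem 3(ii). By the triangle inequality, any limit point of its pattern frequencies has objective at most $c$.

Conversely, let $\pi$ be feasible, and let $\pi_j$ be its mixture with the uniform vector, the latter having weight $1/j$. The rule
$$q(w)=\frac{\pi_j(w1)}{\pi_j(w0)+\pi_j(w1)},$$
applied to the last $m$ losses, defines an irreducible chain. Its pattern frequencies converge almost surely to $\pi_j$, and its average cost converges to the objective at $\pi_j$.

Choose $n_j\ge1$ so that, from every starting state and with probability at least $1-2^{-j-1}$, both quantities stay within $1/j$ of their limits from time $n_j$ on. Run the chains in order, the $j$-th for $n_j+jn_{j+1}$ steps. With probability at least $1/2$, all these events occur. The first $n_{j+1}$ steps of block $j+1$ are at most a $1/j$ fraction of the elapsed time. Hence the frequencies converge to $\pi$ and the average cost converges to its objective. Theorem 3(ii) finishes the proof. ∎

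### A.7 Proofs of Theorem 5 and Proposition 2

**Theorem 5.** Under $B$, the counter is a positive recurrent chain with stationary mean $r/(1-r)$. Theorem 3 gives price zero at that level.

Fix $k\ge0$ and put $\lambda=1/(Z_0+\dots+Z_k)$. Define $U(0)=0$, $U(j+1)=U(j)+\lambda Z_{k-j}$ for $j\le k$, and $U(j)=1$ for $j>k$. Since $Z_i=1+rZ_{i-1}$, with $Z_{-1}=0$, the quantity
$$g=rU(j+1)+\lambda\min(j,k+1)-U(j)$$
does not depend on $j$.

For any steering rule, with $j=\mathtt{MC}_{t-1}$, the conditional mean of $U(\mathtt{MC}_t)$ is $q_tU(j+1)$. Therefore
$$(r-q_t)U(j+1)+\lambda\min(j,k+1)=g+U(\mathtt{MC}_{t-1})-\mathbb E[U(\mathtt{MC}_t)\mid\text{past}].$$
The right side averages to $g$ almost surely. The left side is at most $|q_t-r|+\lambda\,\mathtt{MC}_{t-1}$. Theorem 3(ii) gives $\mathrm{Price}_\infty(S_\rho)\ge g-\lambda\rho$.

The bound on the left side is an equality for the following rule: $q_t=r$ when $j<k$, $q_t=p\in[0,r]$ when $j=k$, and $q_t=0$ when $j=k+1$. Its counter has stationary weights proportional to $1,r,\dots,r^k,r^kp$. As $p$ goes from $0$ to $r$, the average counter and average cost move continuously from $(\rho_k,c_k)$ to $(\rho_{k+1},c_{k+1})$. By Theorem 3(ii), the price equals $g-\lambda\rho$ on $[\rho_k,\rho_{k+1}]$. ∎

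**Proposition 2.** Use flat curves with $l_t=1$ exactly when $\theta_t=-1$. By (2), $R_n\ge\sum_{t\le n}(l_t-r)$.

The set $H=\varphi^{-1}(-1)$ is a lower half-line that excludes $0$, so $l_1=0$. If $l_{t-1}=0$ and $l_t=1$, then $z_{t+1}=z_{t-1}+\gamma(1-2\rho)\ge z_{t-1}$, because $\rho\le1/2$. Hence $l_{t+1}=0$. All misses are therefore isolated, and $\mathtt{MC}_t=l_t$.

The state decreases only outside $H$, and then by less than $\gamma$. So $z_{n+1}=\gamma\sum_{t\le n}(l_t-\rho)$ is bounded below. It follows that $R_n\ge n(\rho-r)-O(1)$, and $\rho-r=r^2/(1-r)$. ∎

### A.8 Proof of Theorem 6

The constants can be chosen so that the range of $D$ is empty unless $T$ is large. For a vector $z$, write $z(A)=\sum_{t\in A}z_t$.

**Upper bound.** The steering rule is a version of the self-balancing walk of Alweiss, Liu and Sawhney (2021). Put
$$\ell=\log(8T^3),\quad J=\lceil\log_2T\rceil+1,\quad m=\lceil8\ell T/D^2\rceil,\quad \delta=\sqrt{2J\ell}/D .$$
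Index coordinates by a period $k\le m$, a residue class modulo $k$, and a dyadic interval from one of the $J$ levels. Let $v_t$ have entry $\delta$ when $t$ lies in both the class and the interval, and $0$ otherwise. Then $\|v_t\|_2=\varepsilon:=\delta\sqrt{mJ}$. For $C$ large,
$$\varepsilon\sqrt\ell=O\big(\sqrt T\log^{5/2}T/D^2\big)\le\min(r,1-r).$$

Starting from $x_0=0$, define
$$y_t=\langle v_t,x_{t-1}\rangle,\quad q_t=\mathrm{clip}_{[0,1]}(r-y_t),\quad \xi_t=l_t-q_t,\quad z_t=\xi_t-y_t,\quad x_t=x_{t-1}+z_tv_t .$$
The quantities $x_t,y_t,z_t$ are fixed linear functions of $\xi$, since $x_t=(I-v_tv_t^\top)x_{t-1}+\xi_tv_t$. We need two bounds on these functions.

(a) The form $\xi\mapsto\langle u,x_t\rangle$ has norm at most $\|u\|_2$. Its coefficients are $a_s=\langle u_s,v_s\rangle$, where $u_t=u$ and $u_{s-1}=u_s-a_sv_s$. Since $\varepsilon\le1$, we have $\|u_{s-1}\|_2^2\le\|u_s\|_2^2-a_s^2$, and the claim follows by summing.

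(b) The map $\xi\mapsto z$ has norm at most $2$. Indeed, for every real $\xi$,
$$0\le\|x_T\|_2^2=\sum_t(2y_tz_t+\varepsilon^2z_t^2)\le2\langle\xi,z\rangle-\|z\|_2^2 .$$

By (a), each $y_t$ is a form of norm at most $\varepsilon$. We claim that $z(A)$ has norm at most $D/\sqrt\ell$ for every progression $A$.

- If $A$ has period at most $m$, it is a disjoint union of at most $2J$ indexed sets. Then $z(A)=\langle u,x_T\rangle$ with $\|u\|_2\le\sqrt{2J}/\delta=D/\sqrt\ell$, and (a) applies.
- Otherwise $|A|\le T/m+1\le D^2/(4\ell)$, and (b) applies.

Consider the nonzero forms $\langle a,\xi\rangle$ among $\pm y_t$ and $\pm z(A)$. There are at most $4T^3$ of them. Let $M_t$ be the average over these forms of
$$\exp\Big(\eta_a\sum_{s\le t}a_s\xi_s-\frac{\eta_a^2}8\sum_{s\le t}a_s^2\Big),\qquad\eta_a=\frac{\sqrt{8\ell}}{\|a\|_2}.$$
By Hoeffding's lemma, $M_t$ is a supermartingale under $q$ from every history, with $M_0=1$. So $h=(2-M_t)_+$ is a certificate, and it is computable in polynomial time.

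Apply Lemma 2 with $\lambda=\sqrt T$. On every stream, $M_T<2$ and $R_T\le\mathrm{cost}_T+2\sqrt T$. Each exponential is then below $e^\ell$, which gives $|\langle a,\xi\rangle|\le\|a\|_2\sqrt\ell$ for every form.

Hence $|y_t|\le\varepsilon\sqrt\ell$, no $q_t$ is clipped, and $z_t=l_t-r$. Also $|z(A)|\le D$ for all $A$, so $S^D$ is enforced. Finally, $R_T\le T\varepsilon\sqrt\ell+2\sqrt T$, which has the stated order.

**Lower bound.** Realize an optimal rule with values in $\{0,r,1\}$ from i.i.d. Bernoulli$(r)$ bits $b_t$, by setting $l_t=b_t$ when $q_t=r$. By Theorem 1, $l\in S^D$ and $\mathrm{Price}_T(S^D)=\mathbb E\|b-l\|_1$.

Now put $\xi=b-r$, $\sigma^2=r(1-r)$ and $m=\lfloor\sigma^2T/(8D^2)\rfloor$. In the stated range, $1\le m\le\sqrt T$. Let $\mathcal A$ be the family of residue classes in $\{1,\dots,T\}$ with period in $(m,2m]$, so that $|\mathcal A|\le2m^2$. Let $y=\sum_{A\in\mathcal A}\xi(A)\mathbb 1_A$. Then $\mathbb E\langle y,\xi\rangle=\sum_A\mathbb E\,\xi(A)^2=\sigma^2mT$. By Cauchy–Schwarz and the choice of $m$,
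$$\mathbb E\langle y,l-r\rangle\le D\sum_A\mathbb E|\xi(A)|\le D\sqrt{2m^2\cdot\sigma^2mT}\le\tfrac12\sigma^2mT .$$
Hence $\mathbb E\langle y,b-l\rangle\ge\sigma^2mT/2$.

Next, $y_t=\sum_s\nu(t-s)\xi_s$, where $\nu(i)$ counts the divisors of $i$ in $(m,2m]$. With $k,k'$ ranging over that interval,
$$\sum_{|i|<T}\nu(i)^2\le m^2+\frac{2T}{m^2}\sum_{k,k'}\gcd(k,k')\le m^2+\frac{2T}{m^2}\sum_{g\le2m}g\Big(\frac{2m}g\Big)^2=O(T\log T).$$
By Hoeffding's inequality, $\|y\|_\infty=O(\sqrt T\log T)$ outside an event of probability $T^{-3}$. Since always $|\langle y,b-l\rangle|\le mT^2$, that event contributes at most $1$ to the expectation. Therefore
$$\tfrac12\sigma^2mT\le O(\sqrt T\log T)\cdot\mathrm{Price}_T(S^D)+1 .$$
Substituting $m\ge\sigma^2T/(16D^2)$ gives the bound. ∎

### A.9 Proof of Proposition 3

For the upper bound, fix a set of rounds of density $(1-\rho k/(rd))_+$. On these rounds set $d-k+1$ coordinates of $q_t$ to $0$ and the others to $r$, so that failure is impossible. On the remaining rounds set $q_t=\mathbf r$. There Markov's inequality bounds the conditional failure probability by $rd/k$. Every law in $\mathcal P(q)$ thus satisfies $S$ almost surely, and the average cost is $(d-k+1)(r-\rho k/d)_+$. Apply Theorem 3(ii).

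For the lower bound, suppose that the rate $c$ is attainable. Take a rule with values in $\{0,r,1\}^d$ from Theorem 3(ii), and let $z$ be the number of zero coordinates of $q_t$. We construct a law in $\mathcal P(q)$.

If $z>d-k$, use any distribution with mean $q_t$. If $z\le d-k$, then with probability $r(d-z)/k\le1$ miss a uniformly random $k$-subset of the other $d-z$ coordinates. In addition, always miss the coordinates where $q_t^j=1$. This distribution has mean $q_t$.

In both cases the conditional failure probability $\pi_t$ satisfies
$$\|q_t-\mathbf r\|_1+\frac{k(d-k+1)}d\,\pi_t\ge r(d-k+1),$$
because $\|q_t-\mathbf r\|_1\ge rz$. Almost surely, the averages of $\pi_t$ and of the failure indicators differ by $o(1)$. Averaging along such a path in the event of Theorem 3(ii) gives $c\ge(d-k+1)(r-\rho k/d)$. Also $c\ge0$, since costs are nonnegative. ∎
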